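# Latent Information Priors on Parameter Grids

Claude

*Autonomous unpublished manuscript*

**Summary**

The dependence of latent information priors on the discretization of the parameter space is investigated. The parameter of a multinomial model with $k$ categories is restricted to a grid of mesh $1/K$, and $M=O(N)$ trials are predicted from $N$ observed trials. It is proved that a sharp transition occurs at $K^2=c_k(N+M)\log N$, where $c_k=k^2/\{4\pi^2(k-1)\}$. Between $K^2\asymp N$ and this threshold, the prior collapses to a single point, although the mesh is negligible compared with the standard error. At any larger multiple of $(N+M)\log N$, it converges to a density that vanishes outside an explicit smaller simplex. Coarser grids are also treated. For the binomial model, the prior collapses to $1/2$ on all growing grids below the threshold.

## 1. Introduction

We study the limits of latent information priors for a multinomial model whose parameter is confined to a grid.

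Let $\Delta$ be the simplex of probability vectors $\theta=(\theta_1,\dots,\theta_k)$, where $k\ge2$. Put $d=k-1$ and
$$\Theta_K=\{\theta\in\Delta\mid K\theta\in\mathbb Z^k\}.$$
Consider independent trials with cell probabilities $\theta\in\Theta_K$. The data $x$ are the counts in the first $N$ trials, and $y$ is the sequence of the next $M$ outcomes. We put $T=N+M$. The risk of a predictive density $q(y;x)$ is
$$R(\theta,q)=\sum_{x,y}p(x|\theta)\,p(y|\theta)\log\frac{p(y|\theta)}{q(y;x)} .$$
For a prior $\mu$ on $\Theta_K$, let $I(\mu)$ be the conditional mutual information between $\theta$ and $y$ given $x$. Komaki (2011) called a maximizer $\hat\mu$ of $I$ a latent information prior, and showed that $I^*=I(\hat\mu)$ is the minimax risk.

He computed $\hat\mu$ for the binomial model on $\Theta_{10}$ and found that the weight moves toward $0.5$ as $N$ grows. We ask whether this is a property of the model or of the grid, and how fine a grid must be before it stops dictating the prior. One would expect a mesh much smaller than the standard error $N^{-1/2}$ to suffice. It does not. For $K\to\infty$, we obtain the following limits.

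| Grid | Limit of $\hat\mu$ |
|---|---|
| $K^2\ll N$ | uniform distribution on the midpoints of the edges of $\Delta$ |
| $K^2\asymp N$ | limit points supported by the maximizers of an explicit function |
| $N\ll K^2\le\{c_k+o(1)\}T\log N$ | point mass at the center of $\Delta$ |
| $K^2\sim c\,T\log N$, $c>c_k$ | density positive exactly where $\theta_i(1-\theta_i)>1/(4\pi^2c)$ for all $i$ |

The logarithm comes from a comparison of two small effects. The shape of a smooth prior changes the risk by a relative amount of order $1/N$. Knowing that $\theta$ lies on the grid lowers the risk by a relative amount of roughly $\exp\{-4\pi^2K^2\min_i\theta_i(1-\theta_i)/T\}$. The latent information prior leaves the region where the second effect is the larger.

Previous asymptotic studies deal with continuous parameter spaces or with fixed discrete ones. Braess and Sauer (2004) proved that the minimax risk on $\Delta$ for $M=1$ is $\{1+o(1)\}d/(2N)$. Komaki (2012) showed that the Dirichlet prior with parameter $1+1/\sqrt6$ is minimax up to $o(N^{-2})$ on suitable subsets increasing to $\Delta$. Second-order predictive risks for regular models were studied by Aslan (2006) and by Sweeting, Datta, and Ghosh (2006). The connection between second-order minimaxity and Dirichlet eigenvalue problems, which we use, is due to Levit (1980) and Bickel (1981). In those problems the boundary is given in advance, whereas here it is created by the grid.

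Fixed discrete parameter spaces were studied by Hammersley (1950) and by Choirat and Seri (2012). Abbott and Machta (2019) evaluated the effect of equally spaced atoms on the unconditional mutual information of a Gaussian channel through the lowest Fourier mode, and the same mode is responsible for our threshold. Grids have been used to compute latent information priors by Kojima and Komaki (2016), and other least favorable priors by Montiel Olea and Zubova (2026). We know of no earlier limit theorem for latent information priors on growing grids.

In section 2, we treat grids with $K^2\gg N$ and locate the threshold. In section 3, we treat coarser grids. Section 4 contains some discussions.

## 2. Limits on fine grids

In this section, we determine the limit of $\hat\mu$ when the mesh is small compared with the standard error. The number $k$ is fixed. Unless otherwise stated, the following conditions are in force.

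**Assumption 1.** $N\to\infty$, $K=K_N\to\infty$, and $K^2=O(N\log N)$.

**Assumption 2.** $1\le M=M_N=O(N)$.

The letter $C$ denotes constants that do not depend on $N$, $\theta$, or $x$. Error terms are uniform in $N\le n<T$. We write
$$v(t)=t(1-t),\qquad s=\frac{K^2}{T},\qquad s_n=\frac{K^2}{n},\qquad S_j=\sum_{n=N}^{T-1}n^{-j}.$$
Note that $N\le S_1/S_2\le T$.

We use two known facts. First, $I(\mu)=\min_q\int R(\theta,q)\,d\mu$, and the minimizers are the $q$ that agree with $p_\mu(y|x)$ whenever $p_\mu(x)>0$ (Aitchison, 1975). In particular,
$$I^*\le\int R(\theta,q)\,d\hat\mu(\theta)\quad\text{for every }q. \tag{1}$$
Second, there exists $q^*$ with $\max_{\theta\in\Theta_K}R(\theta,q^*)=I^*$ (Komaki, 2011, Theorem 2 and its proof).

**Lemma 1.** If $k\le K\le N+1$, then $\hat\mu$ is unique. Hence it is invariant under permutations of the categories.

*Proof.* The grid contains an interior point of $\Delta$, at which $q^*$ has finite risk. Thus the probability $q_i^*(x)$ that $q^*$ assigns to category $i$ in the first future trial is positive. Since $q^*$ is Bayes for every latent information prior $\hat\mu$, the moments $\nu(x)=\int\prod_i\theta_i^{x_i}d\hat\mu$ satisfy $\nu(x+e_i)=q_i^*(x)\nu(x)$, where $e_i$ is the $i$-th unit vector. This determines the ratios of all moments of degree $N+1$, and therefore the integrals of all polynomials of degree at most $N+1$. On $\Theta_K$, the polynomial $\prod_i\binom{K\theta_i}{j_i}$ of degree $K$ is the indicator of the point $j/K$. □

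We reduce the problem to one-step prediction. Put $\phi(a,b)=a\log(a/b)-a+b$ and $L(\theta,q)=\sum_i\phi(\theta_i,q_i)$. A one-step rule maps the counts $x$ of $n$ trials to $q(x)\in\Delta$, and has risk $R_n(\theta,q)=E_\theta L(\theta,q(x))$. The Bayes rule is the posterior mean $\bar\theta$, and its Bayes risk is denoted by $I_n(\mu)$. If $q$ applies one-step rules $q_N,\dots,q_{T-1}$ in succession, the chain rule gives
$$R(\theta,q)=\sum_{n=N}^{T-1}R_n(\theta,q_n),\qquad I(\mu)=\sum_{n=N}^{T-1}I_n(\mu). \tag{2}$$

Next, we introduce the eigenvalue problem. Let $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^\top$ and
$$D_i=\sum_j\Sigma_{ij}\partial_j,\qquad \mathcal A=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j,\qquad dm=\frac{d\theta_1\cdots d\theta_d}{\theta_1\cdots\theta_k},$$
$$V(\theta)=\sum_i\frac{(1-\theta_i)(5-\theta_i)}{12\theta_i},\qquad Q(u)=\int\bigl(2\nabla u^\top\Sigma\nabla u-Vu^2\bigr)\,dm .$$
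Both $D_i$ and $\mathcal A$ involve only derivatives along $\Delta$. In the natural parameters, $m$ is Lebesgue measure and $D_i$ generates a translation. Hence $\int D_i\Phi\,dm=0$ for smooth $\Phi$ with compact support in the interior of $\Delta$.

For $0<\varepsilon<1/k$, let $\Delta_\varepsilon=\{\theta\in\Delta\mid\min_i\theta_i\ge\varepsilon\}$. For a smooth function $\varphi$, let $\lambda_\varepsilon(\varphi)$ be the infimum of $Q(u)-\int\varphi u^2dm$ over smooth $u$ with $\int u^2dm=1$ and compact support in the interior of $\Delta_\varepsilon$. This is the principal eigenvalue of the uniformly elliptic problem
$$2\mathcal Au+(V+\varphi)u=-\lambda u\ \text{ in }\Delta_\varepsilon,\qquad u=0\ \text{ on }\partial\Delta_\varepsilon. \tag{3}$$
It is simple, and its eigenfunction is smooth and positive in the interior (Gilbarg and Trudinger, 2001, Chapter 8). It is continuous in $\varepsilon$, as is seen by mapping $\Delta_\varepsilon$ affinely onto a fixed simplex.

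For $\varphi=0$, we write $\lambda_\varepsilon$ for the eigenvalue and $u_\varepsilon$ for the normalized eigenfunction, extended by zero. By simplicity, the derivative of $h\mapsto\lambda_\varepsilon(h\varphi)$ at $h=0$ is $-\int\varphi u_\varepsilon^2dm$.

Finally, put $z=x/n$, and let $\mathcal E$ be the event that $|z_i-\theta_i|\le\theta_i/2$ for all $i$. Positive coordinates of $\theta\in\Theta_K$ are at least $1/K$, so $P_\theta(\mathcal E^c)\le2ke^{-n/(12K)}$. This is smaller than every power of $1/n$. Thus $1_{\mathcal E}$ can be inserted in or removed from expectations of polynomially bounded quantities.

For $t=\theta_i>0$, we expand $\phi(t,z_i)$ to fifth order in $\xi=z_i-t$. The binomial moments are $E\xi^2=v(t)/n$, $E\xi^3=v(t)(1-2t)/n^2$, $E\xi^4=3v(t)^2/n^2+O(t/n^3)$, $E\xi^5=O(t^2/n^3)$, and $E\xi^6=O(t^3/n^3)$. As in Komaki (2012), they give
$$E_\theta\{1_{\mathcal E}\,\phi(t,z_i)\}=\frac{1-t}{2n}+\frac{(1-t)(5-t)}{12n^2t}+O(n^{-3}t^{-2}). \tag{4}$$

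The next lemma shows that the grid can be exploited near the boundary at no second-order cost elsewhere.

**Lemma 2.** Suppose that $s\to\infty$ and $s/\log N\to c$. Let $0<\varepsilon_0<\varepsilon_1<1/k$ with $4\pi^2c\,v(\varepsilon_1)<1$, and let $f$ be a smooth positive function on $\Delta$. Then there exist $a_0>0$ and predictive densities $q$ such that, for large $N$ and uniformly in $\theta\in\Theta_K$,
$$R(\theta,q)\le\frac d2S_1+\Bigl\{V+\frac{2\mathcal Af}{f}+o(1)\Bigr\}S_2\qquad(\theta\in\Delta_{\varepsilon_0}), \tag{5}$$
$$R(\theta,q)\le\frac d2S_1-a_0e^{-4\pi^2s\,v(\varepsilon_1)}S_1\qquad(\theta\notin\Delta_{\varepsilon_0}). \tag{6}$$

*Proof.* Fix $\varepsilon'\in(\varepsilon_0,\varepsilon_1)$ and a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,\varepsilon_0]$ and to $0$ on $[\varepsilon',1]$. With a small constant $a>0$ chosen below, put
$$\eta=e^{-2\pi^2s_nv(\varepsilon')},\qquad \tau(t)=-\frac{a\eta}{K}\chi(t)\sin(2\pi Kt).$$
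Let $b=2\nabla\log f$ and $\beta_i(z)=b_i(z)-\sum_jz_jb_j(z)$. The rule $q_n$ is the normalization of
$$\tilde q_i=\{z_i+\tau(z_i)\}\{1+\beta_i(z)/n\}+n^{-4}.$$
The term $\tau$ pulls $z_i$ toward the nearest multiple of $1/K$.

Normalization does not increase $L(\theta,\cdot)$. Since $|\tau(t)|\le2\pi a\eta t$ and $\eta\to0$, the loss is $O(\log n)$, and we may work on $\mathcal E$. A coordinate with $\theta_i=0$ contributes $n^{-4}$. For $t=\theta_i>0$, we use $\partial_w\phi(t,w)\le1$ and apply twice the identity
$$\phi(t,w(1+\rho))=\phi(t,w)+(w-t)\rho+t\{\rho-\log(1+\rho)\}.$$
With $\xi=z_i-t$ and $\tau=\tau(z_i)$, this gives
$$\phi(t,\tilde q_i)\le\phi(t,z_i)+\Bigl\{\frac{\xi\beta_i}{n}+\frac{t\beta_i^2}{2n^2}\Bigr\}+\Bigl\{\frac{\xi\tau}{z_i}+\frac{t\tau^2}{z_i^2}+\frac{\tau\beta_i}{n}\Bigr\}+O(n^{-3}). \tag{7}$$
The covariance matrix of $z$ is $\Sigma/n$, and its columns sum to zero. Hence the expectations of the first braces add up, over $i$, to
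$$n^{-2}\Bigl\{\sum_{i,j}\Sigma_{ij}\partial_jb_i+\tfrac12b^\top\Sigma b+o(1)\Bigr\}=n^{-2}\Bigl\{\frac{2\mathcal Af}{f}+o(1)\Bigr\}.$$

We turn to the second braces. Since $Kt$ is an integer, $\sin(2\pi Kz_i)=\sin(2\pi K\xi)$. Write $v=v(t)$. The characteristic function of $\xi$ is $\psi(\omega)=e^{n\kappa(\omega/n)}$, where, for small $w$,
$$\kappa(w)=-\tfrac12vw^2+O(v|w|^3),\qquad\kappa'(w)=-vw+O(vw^2),\qquad\kappa''(w)=-v+O(v|w|).$$
We have $s_nK/n\to0$, and so $\psi(2\pi K)=e^{-2\pi^2s_nv}\{1+O(s_nvK/n)\}$. From $\psi'=\kappa'\psi$ and $\psi''=(\kappa''/n+\kappa'^2)\psi$, we obtain
$$E\{\xi\sin(2\pi K\xi)\}=-\operatorname{Re}\psi'(2\pi K)=\frac{2\pi Kv}{n}e^{-2\pi^2s_nv}\{1+o(1)\},$$
$$|E\{\xi^2\sin(2\pi K\xi)\}|=|\operatorname{Im}\psi''(2\pi K)|\le\frac{CvK}{n^2}(1+s_nv)^2e^{-2\pi^2s_nv}\le\frac{CtK}{n^2}.$$
On $\mathcal E$, we have $\chi(z_i)/z_i=\chi(t)/t+\chi_1\xi+O(t^{-3}\xi^2)$ with a nonrandom $\chi_1=O(t^{-2})$. Using $|\sin(2\pi K\xi)|\le2\pi K|\xi|$ for the remainder, we get
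$$E\Bigl(1_{\mathcal E}\frac{\xi\tau}{z_i}\Bigr)=-\frac{2\pi a\eta}{n}\chi(t)(1-t)e^{-2\pi^2s_nv}\{1+o(1)\}+O\Bigl(\frac{\eta}{n^2t}\Bigr)+O(n^{-3}).$$

For the other two terms, we have on $\mathcal E$
$$\frac{t\tau^2}{z_i^2}\le\frac{16\pi^2a^2\eta^2\chi(z_i)^2\xi^2}{t},\qquad\frac{|\tau\beta_i|}{n}\le\frac{a^2\eta^2\chi(z_i)^2}{n}+\frac{C}{s_nn^2}.$$
Since $\chi(z_i)^2\le2\chi(t)+C\xi^2$, their expectations total at most $Ca^2\eta^2\chi(t)/n+o(n^{-2})$, where $C$ does not depend on $a$. If $\chi(t)>0$, then $t<1/2$ and $\eta\le e^{-2\pi^2s_nv}$. Thus, for small $a$, the linear term absorbs this contribution.

Combining these estimates with (4) and (7), we obtain, when $t_0=\min_i\theta_i>0$,
$$R_n(\theta,q_n)\le\frac d{2n}+\frac1{n^2}\Bigl\{V+\frac{2\mathcal Af}{f}+\frac{o(1)}{t_0}\Bigr\}-\frac{a\eta}{n}\chi(t_0)e^{-2\pi^2s_nv(t_0)}. \tag{8}$$
Summation over $n$ gives (5). If $t_0=0$, the same estimates give $R_n\le(d-1)/(2n)+O(K/n^2)$, which implies (6).

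It remains to consider $1/K\le t_0<\varepsilon_0$. Put
$$\gamma=\frac{v(\varepsilon')}{v(\varepsilon_1)}<1,\qquad \eta_1=e^{-2\pi^2s\,v(\varepsilon_1)},\qquad\eta_2=e^{-2\pi^2s\,v(t_0)/\gamma}\ge\eta_1 .$$
The indices $n\ge\gamma T$ carry a fraction of $S_1$ that is bounded away from zero. For these indices, $\eta\ge\eta_1$ and $e^{-2\pi^2s_nv(t_0)}\ge\eta_2$. Hence (8) yields
$$R(\theta,q)\le\Bigl(\frac d2+\frac{C}{Nt_0}-2a_0\eta_1\eta_2\Bigr)S_1$$
for some $a_0>0$. By assumption, $\eta_1\ge N^{-1/2+\delta}$ for some $\delta>0$.

If $t_0\le1/s$, then $\eta_2\ge1/C$ and $Nt_0\eta_1\eta_2\ge N^{1/2+\delta}/(CK)$. If $t_0>1/s$, then $Nt_0\eta_1\eta_2\ge N^{2\delta}/s$. Both bounds tend to infinity, and (6) follows. □

The next lemma shows that the exponent $4\pi^2$ cannot be improved. The proof is a van Trees type argument (see Gill and Levit, 1995), in which the error of summation by parts on the grid is evaluated by Poisson summation.

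**Lemma 3.** Suppose that $s\to\infty$. Let $u$ be smooth, with compact support in the interior of $\Delta_\varepsilon$ and $\int u^2dm=1$. Let $\mu$ be the prior on $\Theta_K$ with weights proportional to $u(\theta)^2/\prod_i\theta_i$. Then, for large $N$,
$$I(\mu)\ge\frac d2S_1-\{Q(u)+o(1)\}S_2-e^{-4\pi^2s\,v(\varepsilon)}S_1 .$$

*Proof.* Choose $\varepsilon<\varepsilon'<\varepsilon''$ so that the support of $u$ lies in the interior of $\Delta_{\varepsilon''}$. Fix $n$, and take expectations under the joint law of $\theta$ and $x$. Put $h_x=n(\bar\theta-z)$ and $\|h\|_z^2=\sum_ih_i^2/z_i$.

Let $\mathcal X$ be the set of $x$ with $z\in\Delta_{\varepsilon''}$ and $|h_x|\le\sqrt n\log n$. Hoeffding's inequality gives $E\exp(n|\theta-z|^2/k)\le C$, and Jensen's inequality gives the same bound for $\bar\theta$. Hence $P(x\notin\mathcal X)=O(n^{-4})$. On $\mathcal X$,
$$E\{L(\theta,\bar\theta)|x\}=E\{L(\theta,z)|x\}-L(\bar\theta,z).$$
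Therefore, by (4),
$$I_n(\mu)\ge\frac d{2n}+\frac1{n^2}\Bigl[\int Vu^2dm+o(1)-\frac{1+o(1)}2E\bigl(1_{\mathcal X}\|h_x\|_z^2\bigr)\Bigr]. \tag{9}$$

Let $\langle F\rangle=K^{-d}\sum_{\theta\in\Theta_K}F(\theta)/\prod_i\theta_i$ denote the Riemann sum for $\int F\,dm$. Put $\Phi_x(\theta)=u(\theta)^2p(x|\theta)$, so that $p_\mu(x)=\langle\Phi_x\rangle/\langle u^2\rangle$ and $\langle u^2\rangle\to1$. Since $Dp(x|\theta)=n(z-\theta)p(x|\theta)$, we have
$$h_x=A_x-B_x,\qquad A_x=E\Bigl(\frac{2Du}{u}\Bigm|x\Bigr),\qquad B_x=\frac{\langle D\Phi_x\rangle}{\langle\Phi_x\rangle}.$$
Consequently,
$$\|h_x\|_z^2\le\|A_x\|_z^2+2\|h_x\|_z\|B_x\|_z. \tag{10}$$
By Jensen's inequality and the identity $\|Du\|_\theta^2=\nabla u^\top\Sigma\nabla u$,
$$E\bigl(1_{\mathcal X}\|A_x\|_z^2\bigr)\le4\int\nabla u^\top\Sigma\nabla u\,dm+o(1). \tag{11}$$

Because $\int D\Phi_x\,dm=0$, the numerator of $B_x$ is a quadrature error. Let $x\in\mathcal X$ and $\theta=z+\zeta/\sqrt n$. Then $p(x|\theta)=p(x|z)e^{-nL(z,\theta)}$, and $nL(z,\theta)\ge|\zeta|^2/2$ by Pinsker's inequality. Taylor's formula in $n^{-1/2}$ gives, uniformly in $\zeta$ and $x$,
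$$\frac{D\Phi_x(\theta)}{\prod_i\theta_i}=\sqrt n\,p(x|z)\Bigl\{e^{-\|\zeta\|_z^2/2}\sum_{j=0}^6n^{-j/2}P_j(\zeta)+O\bigl(n^{-7/2}e^{-|\zeta|^2/4}\bigr)\Bigr\}.$$
The $P_j$ are vectors of polynomials with bounded degrees and coefficients. The coefficients of $P_0$ are $O(u(z)^2)$, and those of $P_1$ are $O(|u(z)|)$.

In the coordinates $(\zeta_1,\dots,\zeta_d)$, the grid is a translate of $s_n^{-1/2}\mathbb Z^d$. By Poisson summation, the quadrature error for a monomial times $e^{-\|\zeta\|_z^2/2}$ is at most
$$C\sum_{j\ne0}(s_n|j|)^C\exp\{-2\pi^2s_n\,j^\top\Sigma(z)j\},$$
where $j$ runs over integer vectors with $j_k=0$. For such $j$, put $w=\sum_{i:j_i=0}z_i\in[\varepsilon'',1-\varepsilon'']$. Then
$$j^\top\Sigma(z)j=\sum_{i<l}z_iz_l(j_i-j_l)^2\ge v(w)\ge v(\varepsilon''),$$
and also $j^\top\Sigma(z)j\ge|j|^2/C$. Hence the error is $O(\rho)$, where $\rho=e^{-2\pi^2s_nv(\varepsilon')}$. With $w_x=n^{-d/2}p(x|z)$, we conclude that
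$$|\langle D\Phi_x\rangle|\le Cw_x\bigl[\sqrt n\,\rho\,\{u(z)^2+n^{-1}\}+n^{-3}\bigr]. \tag{12}$$
Stirling's formula gives $\sum_{x\in\mathcal X}w_x\le C$.

Take a large constant $C_0$. If $u(z)^2\ge C_0/n$, then $|u(\theta)|\ge|u(z)|/2$ for $|\zeta|\le1$, so that $\langle\Phi_x\rangle\ge w_xu(z)^2/C$. For such $x$, (12) gives $|B_x|\le C(\sqrt n\rho+n^{-2})$, and hence
$$2\|h_x\|_z\|B_x\|_z\le s_n^{-1}\|h_x\|_z^2+Cns_n\rho^2+o(1).$$
For the other $x\in\mathcal X$, we use (12) and $|h_x|\le\sqrt n\log n$. Their contribution to $E(\|h_x\|_z\|B_x\|_z)$ is at most
$$C\rho\log n+o(1)\le Cn\rho^2+o(1).$$
From (10) and (11), it follows that
$$E\bigl(1_{\mathcal X}\|h_x\|_z^2\bigr)\le4\int\nabla u^\top\Sigma\nabla u\,dm+o(1)+Cns_n\rho^2 .$$
Since $s_n\ge s$ and $\varepsilon'>\varepsilon$, we have $s_n\rho^2=o(e^{-4\pi^2s\,v(\varepsilon)})$. Substitution in (9) and summation over $n$ complete the proof. □

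**Theorem 1.** Suppose that $K^2/T\to\infty$ and $K^2/(T\log N)\to c\in[0,\infty)$. Put $c_k=k^2/\{4\pi^2(k-1)\}$.

1) If $c\le c_k$, then $\hat\mu$ converges weakly to the point mass at $(1/k,\dots,1/k)$, and $I^*/S_1\to d/2$.

2) If $c>c_k$, let $\varepsilon\in(0,1/k)$ be the solution of $4\pi^2c\,\varepsilon(1-\varepsilon)=1$. Then $\hat\mu$ converges weakly to $u_\varepsilon^2\,dm$, and
$$I^*=\frac d2S_1-\{\lambda_\varepsilon+o(1)\}S_2 .$$

*Proof.* 1) Take $0<\varepsilon_0<\varepsilon_1<\varepsilon<1/k$ and put $\delta_N=e^{-4\pi^2s\,v(\varepsilon_1)}$. Since $4\pi^2c_kv(1/k)=1$, we have $4\pi^2c\,v(\varepsilon_1)<1$ and $N\delta_N\to\infty$. Lemma 3, with any admissible $u$, gives
$$I^*/S_1\ge d/2-o(\delta_N).$$
On the other hand, (1) and Lemma 2 with $f=1$ give
$$I^*/S_1\le d/2+o(\delta_N)-a_0\delta_N\,\hat\mu(\Delta\setminus\Delta_{\varepsilon_0}).$$
Thus $I^*/S_1\to d/2$ and $\hat\mu(\Delta_{\varepsilon_0})\to1$. The sets $\Delta_{\varepsilon_0}$ shrink to the center as $\varepsilon_0\uparrow1/k$.

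2) Put $X_N=(I^*-dS_1/2)/S_2$. A function $u$ with compact support in the interior of $\Delta_\varepsilon$ is also supported in the interior of $\Delta_{\varepsilon'}$ for some $\varepsilon'>\varepsilon$, and $Te^{-4\pi^2s\,v(\varepsilon')}\to0$. Hence Lemma 3 gives $\liminf X_N\ge-\lambda_\varepsilon$.

Let $\varphi$ be smooth on $\Delta$, and take $0<\varepsilon_2<\varepsilon_0<\varepsilon_1<\varepsilon$. Choose a smooth positive $f$ that agrees near $\Delta_{\varepsilon_0}$ with the principal eigenfunction of (3) on $\Delta_{\varepsilon_2}$. Since $Ne^{-4\pi^2s\,v(\varepsilon_1)}\to\infty$, (5) and (6) together give
$$R(\theta,q)\le\frac d2S_1-\{\lambda_{\varepsilon_2}(\varphi)+\varphi(\theta)-o(1)\}S_2$$
on all of $\Theta_K$. We apply (1) and then let $\varepsilon_2\uparrow\varepsilon$ to obtain
$$\limsup\Bigl(X_N+\int\varphi\,d\hat\mu\Bigr)\le-\lambda_\varepsilon(\varphi).$$
The choice $\varphi=0$ shows that $X_N\to-\lambda_\varepsilon$. Replacing $\varphi$ by $h\varphi$ and letting $h\downarrow0$, we get
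$$\limsup\int\varphi\,d\hat\mu\le\lim_{h\downarrow0}\frac{\lambda_\varepsilon-\lambda_\varepsilon(h\varphi)}{h}=\int\varphi u_\varepsilon^2\,dm .$$
The same holds for $-\varphi$, which proves weak convergence. □

The following example describes the limits in Theorem 1 more concretely.

**Example 1.** For the binomial model, $c_2=1/\pi^2$. If $c>1/\pi^2$, the limit prior is supported by the interval with end points
$$\frac12\pm\frac12\sqrt{1-\frac1{\pi^2c}} .$$
Its density is $u(\theta)^2/\{\theta(1-\theta)\}$, where $u$ is the positive solution, vanishing at the end points, of
$$2\theta(1-\theta)u''+\Bigl\{\frac5{12\theta(1-\theta)}-\frac{11}{12}\Bigr\}u=-\lambda u .$$

For every $k$, the limit priors converge as $c\to\infty$ to the Dirichlet prior of Komaki (2012). To see this, let $\alpha=1+1/\sqrt6$ and let $u_0\propto\prod_i\theta_i^{\alpha/2}$ satisfy $\int u_0^2dm=1$. Since $6\alpha^2-12\alpha+5=0$, direct calculation shows that $2\mathcal Au_0+Vu_0=-\lambda_0u_0$ for a constant $\lambda_0$. Thus, for normalized $u_0h$ with compact support in the interior of $\Delta$,
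$$Q(u_0h)=\lambda_0+2\int\nabla h^\top\Sigma\nabla h\;u_0^2\,dm .$$
A cutoff function on the scale $\varepsilon$ makes the last integral $O(\varepsilon^{\alpha-1})$. Hence the integral tends to zero for the minimizer $h=u_\varepsilon/u_0$ as well. The Poincaré inequality for Dirichlet distributions (Stannat, 2000) bounds the variance of $h$ by a constant multiple of this integral. Therefore $u_\varepsilon^2dm\to u_0^2dm$ in total variation. □

## 3. Limits on coarse grids

In this section, we treat the range $K^2=O(N)$, where the grid affects the leading term of the risk.

Let $\bar\theta$ now be the posterior mean under the uniform prior on $\Theta_K$. We use the one-step rules
$$q^0_{n,i}=(1-\gamma_n)\bar\theta_i+\gamma_n/k,\qquad\gamma_n=e^{-n/(2K)},$$
and write $q^0$ for the resulting predictive density. Fix the true value $\theta\in\Theta_K$. For a grid point $\theta'=\theta+\ell/K$, let $w_\ell$ be its posterior probability, and put $H_\ell=\frac12K^2\sum_i(\sqrt{\theta_i'}-\sqrt{\theta_i})^2$. By the Cauchy–Schwarz inequality,
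$$H_\ell\ge\frac14\sum_{i:\ell_i\ne0}\frac{\ell_i^2}{\theta_i+\theta_i'}\ge\frac18\|\ell\|_1^2 . \tag{13}$$
Let $\mathcal G$ be the event that $x_i>0$ whenever $\theta_i>0$.

**Lemma 4.** We have $E_\theta w_\ell\le e^{-H_\ell/s_n}$. On $\mathcal G$, we have $K^2L(\theta,\theta+\ell/K)\le CH_\ell^{3/2}$ whenever $w_\ell>0$. Furthermore,
$$R_n(\theta,q^0_n)\le E_\theta\{1_{\mathcal G}L(\theta,\bar\theta)\}+C\gamma_n\le\frac C{K^2}\sum_{\ell\ne0}H_\ell^{3/2}e^{-H_\ell/s_n}+C\gamma_n . \tag{14}$$

*Proof.* Since $w_\ell\le\{p(x|\theta')/p(x|\theta)\}^{1/2}$, we have $E_\theta w_\ell\le(1-H_\ell/K^2)^n$.

If $\mathcal G$ occurs and $w_\ell>0$, then $\theta_i'\ge1/K$ whenever $\theta_i>0$. Thus $\theta_i/\theta_i'\le1+|\ell_i|$ when $\theta'_i>0$, and
$$K^2L(\theta,\theta')\le K^2\sum_{i:\theta_i'>0}\frac{(\theta_i-\theta_i')^2}{\theta_i'}\le8H_\ell(1+\|\ell\|_1)\le CH_\ell^{3/2}.$$

Finally, $P_\theta(\mathcal G^c)\le ke^{-n/K}$, and the loss of $q_n^0$ is at most $\log(k/\gamma_n)$. It is also at most $L(\theta,\bar\theta)+2\gamma_n$. Together with the convexity of $L(\theta,\cdot)$, these bounds give (14). □

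For $K^2\asymp N$, the limit experiment is a normal model whose mean lies on a lattice. For $\theta\in\Delta$ and $\sigma>0$, let $F=\{i\mid\theta_i>0\}$, and let $\mathbb L_F$ be the set of integer vectors supported by $F$ with sum zero. Let $Z\sim N(0,\sigma\Sigma(\theta))$. Denote by $\bar\ell(Z)$ the mean of the distribution on $\mathbb L_F$ with weights proportional to $\exp\{-\sum_{i\in F}(\ell_i-Z_i)^2/(2\sigma\theta_i)\}$. Define
$$g(\sigma,\theta)=\frac1\sigma E\sum_{i\in F}\frac{\bar\ell_i(Z)^2}{\theta_i}.$$

**Lemma 5.** Suppose that $K^2/n\to\sigma\in(0,\infty)$ and that $\theta^{(n)}\in\Theta_K$ converges to $\theta$. Then $2nR_n(\theta^{(n)},q_n^0)\to g(\sigma,\theta)$.

If $B$ is an open ball containing $\theta$, the Bayes rule $q_n$ for the uniform prior on $\Theta_K\cap B$ satisfies $\liminf2nR_n(\theta^{(n)},q_n)\ge g(\sigma,\theta)$.

*Proof.* The vector $Z^{(n)}=K(z-\theta^{(n)})$ converges in law to $Z$. For fixed $\ell\in\mathbb L_F$,
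$$\log\frac{p(x|\theta^{(n)}+\ell/K)}{p(x|\theta^{(n)})}=\sum_{i\in F}\frac{\ell_iZ_i^{(n)}-\ell_i^2/2}{\sigma\theta_i}+o_P(1).$$
For fixed $\ell\notin\mathbb L_F$, (13) shows that $H_\ell\to\infty$. By (13) and Lemma 4, we therefore have
$$E\sum_{\ell\notin\mathbb L_F}w_\ell H_\ell^{3/2}\to0,\qquad\lim_{b\to\infty}\limsup_{n\to\infty}E\sum_{H_\ell>b}w_\ell H_\ell^{3/2}=0 .$$

It follows that $K(\bar\theta-\theta^{(n)})$ converges in law to $\bar\ell(Z)$. By convexity and Lemma 4, the first relation makes the contribution of the coordinates outside $F$ to $K^2E\{1_{\mathcal G}L(\theta^{(n)},\bar\theta)\}$ negligible. The second relation makes $K^21_{\mathcal G}L(\theta^{(n)},\bar\theta)$ uniformly integrable. Thus (14) gives $\limsup2nR_n\le g$. Since $K\gamma_n\to0$, Fatou's lemma gives $\liminf2nR_n\ge g$.

For the prior on $B$, the bound on $Ew_\ell$ is unchanged, and every fixed $\ell\in\mathbb L_F$ is eventually allowed. So the posterior mean has the same limit law, and Fatou's lemma applies again. □

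Because Lemma 5 holds along all sequences, $g$ is continuous on $(0,\infty)\times\Delta$, and the first convergence is uniform on compact sets.

**Theorem 2.**

1) If $K^2/N\to0$, then $\hat\mu$ converges weakly to the uniform distribution on the midpoints $(e_i+e_j)/2$, $i<j$.

2) Suppose that $K^2/N\to\sigma\in(0,\infty)$ and $M/N\to r$. Put
$$G(\theta)=\frac1{\log(1+r)}\int_1^{1+r}g(\sigma/a,\theta)\frac{da}a ,$$
with $G=g(\sigma,\cdot)$ if $r=0$. Then $2I^*/S_1\to\max G$, and every weak limit point of $\hat\mu$ is supported by the maximizers of $G$. If $k=2$, the only maximizer is $(1/2,1/2)$.

*Proof.* 1) Let $\mu$ give weight $1/2$ to each of two adjacent grid points $\theta^\pm$ on an edge, chosen nearest to its midpoint. By Pinsker's inequality,
$$I_n(\mu)\ge\frac12E\|\theta-\bar\theta_\mu\|_1^2\ge\frac1{2K^2}\sum_x\min\{p(x|\theta^+),p(x|\theta^-)\}, \tag{15}$$
where $\bar\theta_\mu$ is the posterior mean. Under $\theta^0=(\theta^++\theta^-)/2$, the variables $\log\{p(x|\theta^\pm)/p(x|\theta^0)\}$ have means $-\{1+o(1)\}/(2s_n)$ and variances $O(1/s_n)$. Since $s_n\to0$, Chebyshev's inequality gives
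$$I^*\ge K^{-2}\sum_{n=N}^{T-1}e^{-\{1+o(1)\}/(2s_n)} . \tag{16}$$
In particular, $I^*\ge e^{-o(N)}$.

Fix $\rho>0$, and let $U_j$ be the $j\rho$-neighborhood of the set of midpoints. Let $\theta\in\Theta_K\setminus U_1$. If $\|\ell\|_1\ge4$, then $H_\ell\ge2$. Any other nonzero $\ell$ has the form $e_i-e_j$, and then
$$H_\ell\ge\frac14\Bigl(\frac1{2\theta_i+1/K}+\frac1{2\theta_j+1/K}\Bigr).$$
Now $1/\theta_i+1/\theta_j\ge4$, with equality only at a midpoint. Hence $H_\ell\ge1/2+\delta$ for all $\ell\ne0$ and large $K$, where $\delta\in(0,1/2)$ depends only on $\rho$.

By (13) and (14), and since $\gamma_n\le K^{-2}e^{-1/s_n}$ for large $N$, we have $R_n(\theta,q_n^0)\le CK^{-2}e^{-(1/2+\delta)/s_n}$. Comparison with (16) shows that $R(\theta,q^0)=o(I^*)$ uniformly outside $U_1$.

Put $q^1=(1-\gamma)q^*+\gamma k^{-M}$ with $\gamma=\min(I^*,1)/N$. Its risk is at most $\{1+o(1)\}I^*$. For each $x$, the losses of $q^0$ and $q^1$ are nonnegative and $O(N^2)$. Let $q$ equal $q^1$ when $x/N\in U_2$, and $q^0$ otherwise.

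By Hoeffding's inequality, $P_\theta(x/N\notin U_2)\le Ce^{-N/C}$ for $\theta\in U_1$, and $P_\theta(x/N\in U_2)\le Ce^{-N/C}$ for $\theta\notin U_3$. Thus $R(\theta,q)\le\{1+o(1)\}I^*$ everywhere, and $R(\theta,q)=o(I^*)$ outside $U_3$. From (1), we get $\hat\mu(U_3)\to1$. By Lemma 1, the midpoints receive equal masses.

2) By (2) and Lemma 5, $2R(\theta,q^0)/S_1-G(\theta)\to0$ uniformly on $\Theta_K$. Hence (1) gives
$$2I^*/S_1\le\int G\,d\hat\mu+o(1).$$
The second part of Lemma 5 gives $\liminf2I^*/S_1\ge\inf_BG$ for every open ball $B$ in the interior of $\Delta$. Since $G$ is continuous, $2I^*/S_1$ and $\int G\,d\hat\mu$ both tend to $\max G$.

Let $k=2$. At the end points, $g=0$. Otherwise, put $t=\sigma v(\theta_1)$ and regard $Z\sim N(0,t)$ as a scalar. Let $p_t$ be the density of $Z$ modulo $1$, and put $\psi=(\log p_t)'$ and $J(t)=\int_0^1\psi^2p_t$. Then $\bar\ell(Z)=Z+t\psi(Z)$ and $E\{Z\psi(Z)\}=tE\psi'(Z)=-tJ(t)$. Therefore
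$$g=1-tJ(t).$$
The heat equation $\partial_tp_t=p_t''/2$ and integration by parts give $J'(t)=-E\psi'(Z)^2$.

We have $E\psi(Z)=0$, and $\psi$ is periodic and nonconstant. The Gaussian Poincaré inequality, which is strict except for affine functions (Chernoff, 1981), thus gives $J(t)<tE\psi'(Z)^2$. Hence $(tJ)'<0$, and $g$ is a strictly increasing function of $\theta_1(1-\theta_1)$. The same is then true of $G$. □

Passing to subsequences in Theorems 1 and 2, we obtain the following criterion.

**Corollary.** For the binomial model under Assumptions 1 and 2, $\hat\mu$ converges weakly to the point mass at $1/2$ if and only if
$$\limsup_{N\to\infty}\frac{K^2}{(N+M)\log N}\le\frac1{\pi^2}.$$

The grid of Komaki (2011) does not grow with $N$, but it can be treated directly.

**Example 2.** Let $k=2$ and $K=10$, and let $M\ge1$ be arbitrary. We show that, for large $N$, the mass of $\hat\mu$ outside $F_0=\{0.4,0.5,0.6\}$ is at most $e^{-0.0003N}$.

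Let $W=\theta$ for $\theta\notin F_0$, and let $W$ take a single additional value on $F_0$. By the chain rule,
$$I^*\le\operatorname{Ent}(W|x)+\hat\mu(F_0)I^*,$$
where $\operatorname{Ent}$ denotes entropy. Two grid points with different values of $W$ have Hellinger affinity at most $\sqrt{0.12}+\sqrt{0.42}<e^{-0.00553}$. The inequality $\log(1+\sum_jr_j)\le2\sum_j\sqrt{r_j}$ then gives $\operatorname{Ent}(W|x)\le22e^{-0.00553N}$.

The Kullback–Leibler divergences from $0.45$ to $0.4$ and to $0.5$ are both less than $0.00515$. By (15) and the law of large numbers, $I^*\ge e^{-0.00515N}$ for large $N$. The claim follows from $1-\hat\mu(F_0)\le\operatorname{Ent}(W|x)/I^*$. □

## 4. Discussions

The concentration near $0.5$ observed by Komaki (2011) has two sources. The binomial model itself favors the center mildly, as the beta limit in Example 1 shows. The grid adds a much stronger effect. On $\Theta_{10}$ it eventually confines almost all the mass to three points, and on growing grids it forces a point mass until $K$ exceeds $\pi^{-1}\sqrt{(N+M)\log N}$.

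For $k\ge3$, the grid also determines where the mass goes. Coarse grids send it to the midpoints of the edges, where neighboring grid points are hardest to distinguish. Fine grids below the threshold send it to the center, where the lowest Fourier mode of the grid is most strongly damped.

The collapse cannot be detected from the leading term of the maximal information. Under the conditions of Theorem 1, part 1), Lemma 3 shows that every discretized prior $u^2dm$ considered there satisfies $I(\mu)/I^*\to1$, while $\hat\mu$ degenerates. Thus a small relative change of $I^*$ under refinement of the grid is no evidence that the computed prior has converged.

Latent information priors depend on both $N$ and $M$ in finite samples. In Theorem 1, however, $M$ enters the limit only through the ratio $K^2/\{(N+M)\log N\}$. Asymptotically, the dependence on the number of future trials is therefore due to the grid in this range.

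Our results do not cover $M\gg N$ or $K^2\gg N\log N$, and we have not located the maximizers of $G$ for $k\ge3$. The threshold is determined by exponents alone, so logarithmic factors may shift the transition considerably for moderate $N$.
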